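# A Hammersley–Clifford Theorem for Cumulants and Multidirected Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear structural equation model with additive hidden causes, the joint cumulants of a set of errors vanish unless the set lies in a multidirected edge. Liu, Robeva and Wang [17] use this rule to learn hidden causes from data. We settle the converse question: do the hidden causes indicated by the cumulants exist? For every hypergraph and every law with an exponential moment, the cumulants vanish outside the hypergraph if and only if, after independent noise is added to each coordinate, the vector is a sum of independent vectors supported on the edges. The amount of noise is bounded in terms of local parameters, whatever the number of variables. Without noise the converse fails as strongly as possible: every strictly positive law on a finite set that obeys the independences of a bidirected graph is the coordinatewise image of a vector whose cumulants are supported on the vertices and edges of that graph. We deduce the complete list of hypergraphs for which no noise is needed.

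*Keywords:* graphical models, hidden variables, multidirected edges, cumulants, multi-trek rule. *MSC2020:* 62H22, 60E10, 62R01.

## 1 Introduction

Cumulant methods for causal discovery rest on one implication: variables without a common cause have vanishing joint cumulants. The methods use it in reverse. They find the cumulants that vanish and return a graph with the corresponding hidden causes. We ask whether that graph can actually generate the data.

The difficulty appears with three variables. Let $\varepsilon_1,\varepsilon_3$ be independent fair bits, and let $\varepsilon_2$ be uniform on the set shown in Table 1.

| | $\varepsilon_3=0$ | $\varepsilon_3=1$ |
|---|---|---|
| $\varepsilon_1=0$ | $\{0,1\}$ | $\{0,3\}$ |
| $\varepsilon_1=1$ | $\{0,1,2\}$ | $\{0,2,4\}$ |

*Table 1: A law with the cumulant pattern of $1\leftrightarrow2\leftrightarrow3$.*

The generating function factors:
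$$\mathbb E[x^{\varepsilon_1}z^{\varepsilon_2}w^{\varepsilon_3}]=\Big(\frac{1+z}{4}+x\,\frac{1+z+z^2}{6}\Big)\cdot\frac{1+w(1-z+z^2)}{2}.\tag{1}$$
Hence every cumulant involving both $\varepsilon_1$ and $\varepsilon_3$ is zero. Yet $\varepsilon$ is not a sum of independent vectors supported on $\{1,2\}$ and $\{2,3\}$, as we check in the proof of Theorem 4. It becomes one when an independent fair bit is added to $\varepsilon_2$, since multiplication by $(1+z)/2$ removes the negative coefficient from the second factor.

Non-Gaussian causal discovery began with Shimizu et al. [22], and Hoyer et al. [13] introduced hidden variables. Wang and Drton [24] recover bow-free graphs with bidirected edges. Liu, Robeva and Wang [17] refine their output to multidirected edges, using the multi-trek rule of Robeva and Seby [18]. Later work treats bows, nonlinear confounding and cycles [6, 8, 21, 23]. These results assume that the data come from the model, and then identify its graph or parameters.

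For undirected graphs, the Hammersley–Clifford theorem [16] gives the step from observable constraints back to the model. A version in terms of derivatives of the log-density appears in [5]. For ordinary cumulants and multidirected edges, the closest result we know is the Gaussian one. There the converse holds exactly when the edges are the cliques of a chordal graph [2, 9].

We prove three things.

1. **The converse holds for every hypergraph, up to private noise** (Theorem 1). No genericity, positivity or chordality is needed. Theorem 2 extends this to arbitrary linear mixtures of independent sources.
2. **Without noise, vanishing cumulants imply only the independences of the bidirected graph**, as far as strictly positive laws of finite-valued functions of the individual variables are concerned (Theorem 3). This remains true when every cumulant involving three distinct variables vanishes.
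3. **We list the hypergraphs that need no noise**, both for additive and for arbitrary nonlinear hidden causes (Theorem 4). Both lists are strictly smaller than the Gaussian one.

Several ideas are borrowed. Ruzsa and Székely [20] showed that convolution can turn a signed density into a nonnegative one. We need the convolving law to have independent coordinates and a controlled scale. Signed hidden-variable models are familiar from the study of Bell inequalities [1, 3]. The proof of Theorem 3 uses additive randomized encodings, a cryptographic notion of Halevi et al. [12]. Bitansky et al. [4] showed that every function has such an encoding with small statistical error. Our Lemma 5 follows that line of work, but it needs a pointwise relative error bound, which we obtain by adding decoys.

Section 2 fixes the definitions. Section 3 contains the two constructions and the theorems, Section 4 gives examples, and Section 5 lists open questions.

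## 2 Background

### 2.1 Mixed graphs with multidirected edges

A mixed graph $G=(V,\mathcal D,\mathcal H)$ has vertex set $V=\{1,\dots,p\}$, directed edges $\mathcal D$, and a family $\mathcal H$ of subsets of $V$, called multidirected edges. We add singletons where necessary so that $\mathcal H$ covers $V$.

A *face* is a subset of a member of $\mathcal H$. The *bidirected subdivision* $\Gamma$ of $\mathcal H$ is the graph whose edges are the faces of size two.

### 2.2 Linear structural equation models

The model on an acyclic $G$ is $X=BX+\varepsilon$, where $B$ is supported on $\mathcal D$. The multidirected edges constrain only the errors $\varepsilon=(I-B)X$. As in the second stage of the algorithm of [17], we take $B$ as given and work with $\varepsilon$.

**Definition 1.** A random vector $\varepsilon$ is

- *additive* for $\mathcal H$ if it has the law of $\sum_{h\in\mathcal H}\xi_h$, where the $\xi_h$ are independent and $\xi_h$ vanishes outside the coordinates in $h$;
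- *functional* for $\mathcal H$ if it has the law of $(f_i(U_h:h\ni i))_{i\in V}$, where the $U_h$ are independent and the $f_i$ are measurable;
- *Markov* for $\Gamma$ if $\varepsilon_A$ and $\varepsilon_C$ are independent whenever $A,C$ are disjoint and no edge joins them.

Each property implies the next. A *private noise* is a random vector that is independent of $\varepsilon$ and has independent coordinates. Adding it to $\varepsilon$ changes neither $B$ nor the cumulants that involve two or more distinct variables.

**Lemma 1** ([15]). *If $\varepsilon$ is functional for $\mathcal H$ and square integrable, then $\operatorname{Cov}(\varepsilon)=\sum_h\Sigma_h$, where $\Sigma_h$ is positive semidefinite and supported on $h\times h$.*

*Proof.* Reveal the $U_h$ one at a time. The increments of the conditional expectation of $\varepsilon$ are uncorrelated, and the increment at $U_h$ vanishes outside $h$. ∎

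### 2.3 Cumulants and the multi-trek rule

We call $\varepsilon$ *light-tailed* if for some $K>0$
$$\mathbb E\,e^{|\varepsilon_i|/K}\le2\qquad\text{for all }i.\tag{2}$$
Its characteristic function $\varphi_\varepsilon$ is then real analytic on $\mathbb R^p$. Its cumulants $\kappa_\alpha$, for $\alpha\in\mathbb N^p\setminus\{0\}$, are defined near the origin by
$$\psi(t)=\log\mathbb E\,e^{t\cdot\varepsilon}=\sum_\alpha\kappa_\alpha\frac{t^\alpha}{\alpha!}.$$

**Definition 2.** A light-tailed vector is *cumulant-compatible* with $\mathcal H$ if $\kappa_\alpha=0$ whenever $\operatorname{supp}\alpha=\{i:\alpha_i>0\}$ is not a face.

Light-tailed additive vectors are cumulant-compatible. This is the multi-trek rule [18] for a graph without directed edges. Cumulant-compatible vectors are Markov for $\Gamma$: when no edge joins $A$ and $C$, the moment generating function of $(\varepsilon_A,\varepsilon_C)$ factors near the origin.

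For a power series $q=\sum q_\alpha t^\alpha$ we use the submultiplicative norm $\|q\|_\rho=\sum|q_\alpha|\rho^{|\alpha|}$.

## 3 Main Results

### 3.1 The smoothing procedure

We split $\psi$ into one piece for each edge. A piece need not be the cumulant generating function of any law. We repair it with a noise whose density dominates all of its own derivatives. The infinite product below goes back to Ingham [14].

**Lemma 2.** *There are a constant $\beta>1$ and a symmetric probability density $g>0$ on $\mathbb R$ such that $g(x)=O(e^{-\sqrt{|x|}})$, the characteristic function $\hat g$ vanishes outside $[-1,1]$, and $|g^{(n)}|\le\beta^ng$ for all $n\ge0$.*

*Proof.* Put $a_j=j^{-3/2}/6$, so that $2\sum_j a_j<1$, and let
$$u(z)=\prod_{j\ge1}\Big(\frac{\sin a_jz}{a_jz}\Big)^2.$$
This entire function is nonnegative on $\mathbb R$. It is the characteristic function of a sum of independent uniform variables, and that sum is bounded by $1$. Since $|\sin w/w|\le e^{|\operatorname{Im}w|}\min(1,1/|w|)$,
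$$|u(z)|\le e^{|\operatorname{Im}z|}\,4^{-\#\{j:\,a_j|z|\ge2\}}\le Ce^{|\operatorname{Im}z|-2\sqrt{|z|}}.$$
Cauchy's estimate on a circle of radius $n$ gives $|u^{(n)}(y)|\le Ce^{3n}e^{-2\sqrt{|y|}}$ for real $y$.

Let $v(x)=e^{-\sqrt{|x|}}$, and let $g$ be $u*v$ normalized to have integral one. Then $\hat g$ vanishes outside $[-1,1]$. The inequalities
$$e^{-\sqrt{|y|}}\le v(x-y)/v(x)\le e^{\sqrt{|y|}}$$
give $g\ge c_1v$ and $|g^{(n)}|\le c_2e^{3n}v$ for constants $0<c_1\le c_2$. Take $\beta=e^3c_2/c_1$. ∎

Write $g_\rho$ for the density of $\beta/\rho$ times a variable with density $g$. Then $|g_\rho^{(n)}|\le\rho^ng_\rho$, and $\hat g_\rho$ vanishes outside $[-\rho/\beta,\rho/\beta]$.

**Lemma 3.** *Let $q$ be a real power series in $k$ variables with $q(0)=0$ and $\|q\|_\rho<\log2$. Then $e^{q(\mathrm it)}\prod_{j=1}^k\hat g_\rho(t_j)$, taken to be zero where the product vanishes, is the characteristic function of a law with a positive density and finite moments of all orders.*

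*Proof.* Write $e^q=1+\sum_{\alpha\ne0}c_\alpha t^\alpha$. Then $\sum_{\alpha\neq0}|c_\alpha|\rho^{|\alpha|}\le e^{\|q\|_\rho}-1<1$. Put $\gamma=g_\rho^{\otimes k}$ and
$$f=\gamma+\sum_{\alpha\ne0}c_\alpha(-\partial)^\alpha\gamma.$$
Since $|\partial^\alpha\gamma|\le\rho^{|\alpha|}\gamma$, the series converges in $L^1$ and $0<f<2\gamma$. Termwise Fourier transformation gives the stated function, whose value at the origin is $1$. ∎

### 3.2 Finding the hidden causes

**Theorem 1.** *For every $\mathcal H$ and every light-tailed $\varepsilon$, the following are equivalent.*

*(a) $\varepsilon$ is cumulant-compatible with $\mathcal H$.*

*(b) There is a private noise $N$ such that $\varepsilon+N$ is additive for $\mathcal H$.*

*Suppose that (a) and (2) hold, that every edge has at most $k$ vertices, and that vertex $i$ lies in $\ell_i$ edges. Then $N_i$ can be taken to be a sum of $\ell_i$ independent variables with density $g_\rho$, where $\rho=1/(2kK)$. Its standard deviation is at most an absolute constant times $kK\sqrt{\ell_i}$.*

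*Proof.* Assume (a). Let $M_h$ be the moment generating function of $(\varepsilon_i)_{i\in h}$. By Hölder's inequality,
$$\|M_h-1\|_\rho\le\mathbb E\exp\Big(\rho\sum_{i\in h}|\varepsilon_i|\Big)-1\le\sqrt2-1.$$
Expanding the logarithm gives
$$\|\log M_h\|_\rho\le-\log(2-\sqrt2)<\log2.\tag{3}$$

Assign each nonempty face to one edge that contains it. Let $\psi_h$ be the sum of the terms of $\psi$ whose support is assigned to $h$. By (a), $\psi=\sum_h\psi_h$. Each $\psi_h$ is a subseries of $\log M_h$. By (3) and Lemma 3, there is a random vector $\xi_h$, vanishing outside $h$, with characteristic function
$$e^{\psi_h(\mathrm it)}\prod_{i\in h}\hat g_\rho(t_i).$$
Take the $\xi_h$ independent.

The functions $\varphi_\varepsilon(t)$ and $\prod_he^{\psi_h(\mathrm it)}$ are analytic on the cube $(-\rho,\rho)^p$ and agree near the origin, so they agree on the cube. Outside the cube, $\varphi_N(t)=\prod_i\hat g_\rho(t_i)^{\ell_i}$ vanishes. Hence $\sum_h\xi_h$ has characteristic function $\varphi_\varepsilon\varphi_N$ on all of $\mathbb R^p$. This proves (b) with the stated noise.

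Assume (b). Taking continuous logarithms of characteristic functions near the origin gives $\psi(\mathrm it)=\sum_hu_h(t)$, where $u_h$ depends only on the coordinates in $h$. Let $S$ be a set that is not a face, and let $t_U$ denote $t$ with the coordinates outside $U$ set to zero. The operator
$$u\longmapsto\sum_{U\subseteq S}(-1)^{|S\setminus U|}u(t_U)$$
annihilates every $u_h$, because $S\not\subseteq h$. Applied to $\psi(\mathrm it)$, it extracts the terms with support exactly $S$. These terms therefore vanish. ∎

Thus every light-tailed law has a unique smallest system of faces that explains it up to private noise. That system is generated by the supports of the nonzero cumulants.

The construction also gives a guarantee when only finitely many cumulants are checked, and only approximately.

**Corollary 1.** *Let $\varepsilon$ satisfy (2), let $\mathcal H$ be arbitrary, and put $\rho=1/(4pK)$. Form $N$ as in Theorem 1 with this $\rho$. There is a vector $Z$, additive for $\mathcal H$, such that for every $R\geq1$*
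$$d_{\rm TV}(\varepsilon+N,Z)\le2^{-R}+\sum_{\substack{|\alpha|\le R\\ \operatorname{supp}\alpha\text{ not a face}}}|\kappa_\alpha|\frac{\rho^{|\alpha|}}{\alpha!}.$$

*Proof.* Inequality (3) with $h=V$ gives $\|\psi\|_{2\rho}<\log2$. Let $\psi'$ consist of the terms of $\psi$ supported on faces. The construction above gives an additive $Z$ with characteristic function $e^{\psi'(\mathrm it)}\varphi_N(t)$.

The density $\nu$ of $N$ satisfies $|\partial^\alpha\nu|\le\rho^{|\alpha|}\nu$. The densities of $\varepsilon+N$ and $Z$ are $e^{\psi(-\partial)}\nu$ and $e^{\psi'(-\partial)}\nu$. Their total variation distance is therefore at most
$$\tfrac12\|e^\psi-e^{\psi'}\|_\rho\le\|\psi-\psi'\|_\rho.$$
The terms of degree above $R$ contribute at most $2^{-R}\|\psi\|_{2\rho}$. ∎

The next theorem allows prescribed loadings. With single columns $\Lambda_h$, it covers the model of [13], in which every hidden cause is a scalar. The noise is now added to the sources.

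**Theorem 2.** *Let $\Lambda_1,\dots,\Lambda_m$ be real matrices with $p$ rows, each of full column rank. Let $X$ be light-tailed, and let $\psi_d$ be the part of degree $d$ of its cumulant generating function. The following are equivalent.*

*(a) For every $d\ge1$ there are forms $q_{h,d}$ of degree $d$ with $\psi_d(t)=\sum_hq_{h,d}(\Lambda_h^Tt)$.*

*(b) $X+\sum_h\Lambda_hN_h$ has the law of $\sum_h\Lambda_h\xi_h$, where the $\xi_h$ are independent, the entries of the $N_h$ are independent of each other and of $X$, and all moments are finite.*

*Proof.* Additivity of cumulants gives (b) $\Rightarrow$ (a). For the converse, we first show that the forms can be chosen with
$$\|q_{h,d}\|_1\le C^d\|\psi_d\|_1.\tag{4}$$
Here $C$ denotes a constant that depends only on the $\Lambda_h$ and may change from line to line.

Give the forms of degree $d$ the inner product $\langle f,f'\rangle=f(\partial)f'/d!$. Its norm agrees with $\|\cdot\|_1$ up to a factor $C^d$. The adjoint of $(q_h)_h\mapsto\sum_hq_h(\Lambda_h^Tt)$ is $f\mapsto(f\circ\Lambda_h)_h$. A map and its adjoint have the same nonzero singular values. It therefore suffices to find, for each form $f$ of degree $d$, a form $f'$ of degree $d$ with
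$$f'\circ\Lambda_h=f\circ\Lambda_h\ \text{ for all }h,\qquad\|f'\|_1\le C^d\max_h\|f\circ\Lambda_h\|_1.$$

Let $\mathcal M\subseteq\mathbb R[x]^m$ be the module of tuples $(f_1,\dots,f_m)$ that have an *extension*, meaning one polynomial that agrees with $f_h$ on the column space of $\Lambda_h$ for every $h$. Choose left inverses $\Lambda_h^-$. The tuple $\Phi=(f\circ\Lambda_h\Lambda_h^-)_h$ has the extension $f$, and its norm is at most $C^d\max_h\|f\circ\Lambda_h\|_1$.

We use the weighted division argument of Grauert and Hironaka. Fix a lexicographic Gröbner basis $G_1,\dots,G_s$ of $\mathcal M$, with extensions $\gamma_1,\dots,\gamma_s$. Give the variables and the $m$ positions positive weights, and weight monomials multiplicatively. Choose the weights so far apart that, in each $G_j$, the nonleading terms have weighted $\ell^1$ norm at most half that of the leading term.

A division step that cancels a term of weighted size $a$ then lowers the weighted norm by at least $a/2$. So the cancelled terms have total size at most twice the weighted norm of $\Phi$. We obtain $\Phi=\sum_jb_jG_j$, where the weighted norms of the $b_j$ are at most $C$ times that of $\Phi$. Take for $f'$ the part of degree $d$ of $\sum_jb_j\gamma_j$. In degree $d$, weighted and unweighted norms agree up to $C^d$. This proves (4).

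By (4), the series $q_h=\sum_dq_{h,d}$ satisfy $\|q_h\|_\rho<\log2$ for some $\rho>0$. Obtain $\xi_h$ from $q_h$ by Lemma 3, and give the entries of $N_h$ the density $g_\rho$. The characteristic functions of the two sides of (b) agree, by analytic continuation of $\varphi_X(t)=\prod_he^{q_h(\mathrm i\Lambda_h^Tt)}$, on the convex set where $\|\Lambda_h^Tt\|_\infty<\rho$ for all $h$. Both vanish outside that set. ∎

### 3.3 The encoding procedure

We now prepare the results without noise. Let $F=\mathbb F_2^m$. A *kernel* is a real function $\pi(y\mid r)$ of $y\in F$ and a bit string $r$ such that $\sum_y\pi(y\mid r)=1$. Its values may be negative.

Fix a graph $\Gamma$. For a strictly positive law $P$ on $F^V$, define numbers $\lambda(C,y_C)$ recursively by
$$P(Y_S=y_S)=\prod_{\emptyset\ne C\subseteq S}\lambda(C,y_C),\qquad y_S\in(F\setminus\{0\})^S.$$
Their logarithms are the log-mean linear parameters of [19]. They determine $P$ by inclusion–exclusion.

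Suppose $P$ is Markov for $\Gamma$ and $C$ is disconnected. The log-marginals on subsets of $C$ then split into two summands, so Möbius inversion gives $\lambda(C,y_C)=1$. A positive Markov law is thus determined by the vector $\lambda(P)$ of its parameters with $C$ connected.

**Lemma 4.** *One can attach finitely many independent fair bits to the edges of $\Gamma$ so that the following holds, where $r_i$ lists the bits on the edges at $i$. For every real vector $\lambda$ there are kernels $\pi_i(y\mid r_i)$, polynomial in $\lambda$, for which the signed measure*
$$P_\lambda(y)=\mathbb E\prod_i\pi_i(y_i\mid r_i)$$
*has these two properties: $P_{\lambda(P)}=P$ for every positive Markov law $P$, and $\lambda(P_\lambda)=\lambda$ whenever $P_\lambda>0$.*

*Proof.* For each index $\tau=(C,y_C)$ with $C$ connected, choose a rooted spanning tree of $C$ and attach a new bit $r_{\tau,e}$ to each tree edge $e$. For $i\in C$ put
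$$Z_{\tau,i}=1+c_{\tau,i}\prod_{\text{tree edges }e\ni i}(-1)^{r_{\tau,e}},$$
where $c_{\tau,i}=\lambda_\tau-1$ at the root and $c_{\tau,i}=1$ elsewhere.

Some tree edge leaves every proper nonempty subset of $C$. Expanding the product therefore shows that $\mathbb E\prod_{i\in S}Z_{\tau,i}$ equals $\lambda_\tau$ for $S=C$ and equals $1$ for $S\subsetneq C$.

For $y\ne0$, let $\pi_i(y\mid r_i)$ be the product of the $Z_{\tau,i}$ over all $\tau$ that assign the value $y$ to $i$. Define $\pi_i(0\mid r_i)$ so that the values sum to one. For $y_S$ with nonzero entries, the marginal of $P_\lambda$ at $y_S$ is then the product of $\lambda(C,y_C)$ over the connected sets $C\subseteq S$. Both properties follow. ∎

The next lemma imitates a kernel by a convolution in which each factor sees at most one bit.

**Lemma 5.** *Fix integers $m,d\ge1$ and reals $L,\delta>0$. There exist a cyclic group $\mathbb Z_n$, a map $f:\mathbb Z_n\to F$, and the following measures on $\mathbb Z_n$:*

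- *strictly positive probability measures $S_y$, for $y\in F$, with $S_y(f^{-1}(y))\ge1-\delta$;*
- *probability measures $E_{j,c}$, for $1\le j\le d$ and $c\in\mathbb F_2$;*
- *for each kernel $\pi$ on $d$ bits, a signed measure $E_\pi$ of total mass one, continuous in $\pi$.*

*They can be chosen so that, whenever $|\pi|\le L$ and $r\in\mathbb F_2^d$, we have pointwise*
$$\Big|E_\pi*E_{1,r_1}*\dots*E_{d,r_d}-\sum_y\pi(y\mid r)S_y\Big|\le\delta\sum_yS_y.\tag{5}$$

*Proof.* **Step 1: affine maps.** For $u\in F\setminus\{0\}$ expand
$$\sum_y\pi(y\mid r)(-1)^{u\cdot y}=\sum_{v\in\mathbb F_2^d}c(u,v)(-1)^{v\cdot r}.$$
For $A\in\mathbb F_2^{m\times d}$ and $b\in F$ put
$$w(A,b)=2^{-m-md}\Big(1+2^d\sum_{u\ne0}(-1)^{u\cdot b}c(u,A^Tu)\Big).$$
For $u\neq0$, the map $A\mapsto A^Tu$ takes every value equally often. Comparing Fourier coefficients in $y$ gives the first identity below, and summing over $b$ gives the second:
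$$\sum_{(A,b):\,Ar+b=y}w(A,b)=\pi(y\mid r),\qquad\sum_bw(A,b)=2^{-md}.\tag{6}$$
Thus $\pi$ is a signed mixture of affine maps in which $A$ is uniform. The sum $\sum|w|$ is bounded in terms of $m,d,L$.

**Step 2: one table.** Let $T\ge2$. A *table* is a copy of $\Omega=\{1,\dots,T\}\times\mathbb F_2$, whose elements we call *cells*. A *transversal* is a set of the form $\{(t,c_t):1\le t\le T\}$. For bits $a,z,c$ define two independent random sets:

- $\mathsf D(a,z)=\{(t,x):ax+z_t=1\}$, where $z_1,\dots,z_T$ are uniform bits conditioned to have sum $z$;
- $\mathsf R(c)=\{(t,c_t):1\le t\le T\}$, where $c_1,\dots,c_T$ are uniform bits conditioned to have sum $c$.

Let $J_{a,z,c}$ be the law of their intersection. The intersection equals $\{(t,c_t):o_t=1\}$, where $o_t=ac_t+z_t$. The string $(o_t)$ is uniform with sum $ac+z$ and is independent of $(c_t)$.

Let $I_o$ be the law of the same set when $(o_t)$ is uniform with sum $o$ and $(c_t)$ is an independent, unconditioned uniform string. A set drawn from $I_o$ has cardinality $o$ modulo $2$. Any $T-1$ of the conditioned bits $c_t$ are independent and fair. So $J_{a,z,c}$ and $I_{ac+z}$ agree except at transversals, and at a transversal both are at most $4^{1-T}$.

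Let $\mu$ be the law of $\mathsf D(a,z)\cap\mathsf R$, where $a,z$ are independent fair bits and $\mathsf R$ is $\mathsf R(0)$, $\mathsf R(1)$ or $\Omega$, each with probability $1/3$. For fair $z$, the set $\mathsf D(1,z)$ is a uniform transversal. Hence $\mu$ gives each transversal mass at least $2^{-T}/6$. It follows that
$$|J_{a,z,c}-I_{ac+z}|\le24\cdot2^{-T}\mu,\qquad J_{a,z,c},\ I_o,\ \operatorname{Law}\mathsf D(a,z)\ \le\ 24\mu.\tag{7}$$

**Step 3: the full experiment.** Take one table for each pair $(s,j)$ with $s\le m$ and $j\le d$. The following $d+1$ participants act independently.

- The *dealer* knows $(A,b)$. It draws fair bits $z_{sj}$, selects $\mathsf D(A_{sj},z_{sj})$ in table $(s,j)$, and writes down the *key* $(b_s+\sum_jz_{sj})_s\in F$.
- *Holder $j$* knows $r_j$. With probability $1-\eta$ it is *normal*, and selects an independent copy of $\mathsf R(r_j)$ in each table $(s,j)$. With probability $\eta$ it is a *decoy*. It then selects an independent copy of $\mathsf R$ in each of these tables and replaces the key by an independent uniform one.

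Take $\eta=\min(\delta,1)/(2d)$. The *view* consists of the final key and the intersection in each table. The *ideal view* is defined in the same way, except that in the tables of normal holders the intersection is drawn from $I_{A_{sj}r_j+z_{sj}}$.

We compute the law of the ideal view, averaged over $(A,b)$ with the weights $w$. Let $U$ be the set of decoys.

Suppose $U=\emptyset$. The bits $o_{sj}=A_{sj}r_j+z_{sj}$ are independent and fair, and the key equals $Ar+b+(\sum_jo_{sj})_s$. So the law $S^\circ_y$ of the ideal view depends only on $y=Ar+b$. The value $y$ is recovered by adding the parities of the intersections to the key. By (6), the averaged law is $\sum_y\pi(y\mid r)S_y^\circ$.

Suppose $U\ne\emptyset$. The key is uniform and independent of the tables, and the law does not involve $b$. By (6), averaging makes $A$ uniform. The tables are then independent, with law $\mu$ for decoys and $(I_0+I_1)/2$ for normal holders. The averaged law is therefore a probability measure $M_U$ that depends on neither $r$ nor $\pi$. When all holders are decoys, it is $M=\mathrm{Unif}(F)\otimes\mu^{\otimes md}$.

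Altogether the averaged ideal law is $\sum_y\pi(y\mid r)\tilde S_y$, where
$$\tilde S_y=(1-\eta)^dS_y^\circ+\sum_{U\ne\emptyset}\eta^{|U|}(1-\eta)^{d-|U|}M_U\ \ge\ \eta^dM.$$

Given $A$, $b$, $(z_{sj})$ and $U$, the real and ideal views both have product laws. Their common key factor is at most $2^m\,\mathrm{Unif}(F)$. Replacing the table factors one at a time and using (7) bounds their difference by $2^m\,md\,24^{md}\,2^{-T}M$. After averaging, the difference is at most $C(m,d,L)\,2^{-T}M$. Choose $T$ so that this is at most $\delta\eta^dM$. Then the analogue of (5) holds for views, with $\tilde S_y$ in place of $S_y$.

**Step 4: views as sums.** Give every cell $x$ of every table its own odd prime $q_x$, with $\sum_x1/q_x\le\delta/2$. Let
$$\mathbb Z_n=\mathbb Z_{2^m}\times\prod_x\mathbb Z_{q_x},$$
and identify $F$ with $\mathbb Z_{2^m}$ by any bijection. Each participant contributes an element of $\mathbb Z_n$.

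In the first factor, the dealer contributes the key, a normal holder contributes $0$, and a decoy contributes a uniform element. In the factor of a cell of table $(s,j)$, the dealer and holder $j$ each contribute $0$ if they selected the cell, and an independent uniform element otherwise. The other holders contribute $0$ there.

Let $E_{j,r_j}$ be the law of the contribution of holder $j$. Let $E_\pi$ be the $w$-average of the laws of the dealer's contribution.

The sum of all contributions arises from the view by a fixed random map: copy the key, put $0$ at the cells in the intersections, and put independent uniform elements elsewhere. Let $S_y$ be the image of $\tilde S_y$ under this map. The map preserves pointwise inequalities between measures, so (5) holds. Each $S_y$ is strictly positive, because $M$ gives positive mass to every key together with empty intersections.

Finally, let $f$ treat the zero cells as the intersections and apply the parity rule. Under $S_y$ it returns $y$ with probability at least $1-d\eta-\sum_x1/q_x\ge1-\delta$. ∎

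### 3.4 Theoretical results without noise

**Theorem 3.** *Let $\Gamma$ be any graph on $V$, and let $P$ be a strictly positive law on a product of $p$ finite sets. The following are equivalent.*

*(a) $P$ is Markov for $\Gamma$.*

*(b) $P$ is the law of $(f_1(\varepsilon_1),\dots,f_p(\varepsilon_p))$ for some maps $f_i$ and some light-tailed, integer-valued $\varepsilon$ whose nonzero cumulants are all supported on a vertex or an edge of $\Gamma$.*

*Proof.* The vector $\varepsilon$ in (b) is Markov, so (b) implies (a).

Assume (a). We may take every alphabet to be $F=\mathbb F_2^m$. Indeed, choose surjections from $F$ onto the alphabets and lift each letter independently and uniformly. This preserves positivity and the Markov property.

Put $\lambda^*=\lambda(P)$, and choose a closed ball $\mathcal B$ around $\lambda^*$ on which $P_\lambda>0$. Let $L$ bound the kernels of Lemma 4 on $\mathcal B$. Give every isolated vertex one unused private bit, so that every vertex sees at least one bit.

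*A law on a finite group.* Apply Lemma 5 at each vertex $i$, obtaining $\mathbb Z_{n_i}$, $f_i$ and $S_{i,y}$. Let $K_{i,r_i}$ be the convolution in (5) at that vertex, and put
$$Q_\lambda=\mathbb E\bigotimes_iK_{i,r_i}.$$
The bits are independent. Hence $Q_\lambda$ is a convolution of signed measures of mass one on $\prod_i\mathbb Z_{n_i}$. There is a factor $E_{\pi_i}$ on each coordinate $i$. There is also one factor for each bit, supported on the at most two coordinates that see it.

Put $\delta'=(L+\delta)^p-L^p$. Multiplying the estimates (5) and using Lemma 4 gives
$$\Big|Q_\lambda-\sum_yP_\lambda(y)\bigotimes_iS_{i,y_i}\Big|\le\delta'\sum_y\bigotimes_iS_{i,y_i}.$$
For small $\delta$ we have $\delta'<P_\lambda(y)$ for all $y$ and all $\lambda\in\mathcal B$. Then $Q_\lambda$ is a strictly positive probability measure. Its image $P'_\lambda$ under $(f_i)_i$ is continuous in $\lambda$ and satisfies
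$$\sum_y|P'_\lambda(y)-P_\lambda(y)|\le2^{mp}\delta'+2p\delta.\tag{8}$$

*Lifting to the integers.* Lift each convolution factor to $\mathbb Z^p$ using the representatives $0,\dots,n_i-1$. The convolution $\tilde Q$ of the lifts is a finitely supported signed measure that reduces to $Q_\lambda$ modulo $(n_i)_i$. Let $R$ be the $\ell^1$ diameter of its support.

For $0<\theta<1$, let $\nu$ be the product law on $\prod_in_i\mathbb Z$ with $\nu(x)\propto\theta^{\|x\|_1}$. Given $x\in\mathbb Z^p$, choose $v_0$ in the support of $\tilde Q$ with $v_0\equiv x$. For any other such $v$, the ratio $\nu(x-v)/\nu(x-v_0)$ lies between $\theta^R$ and $\theta^{-R}$. Therefore
$$(\tilde Q*\nu)(x)\ge\nu(x-v_0)\Big(\min Q_\lambda-(\theta^{-R}-1)\sum_v|\tilde Q(v)|\Big).$$
This is positive when $\theta$ is close to $1$.

So $\tilde Q*\nu$ is the law of a light-tailed integer vector $\varepsilon$ whose residues have law $Q_\lambda$. Near the origin, its moment generating function is a product of analytic factors that equal $1$ at $0$. Each factor depends on one vertex or on one edge. Thus $\varepsilon$ has the cumulant pattern in (b). Extending the $f_i$ periodically, we see that $P'_\lambda$ satisfies (b). In particular it is Markov.

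*Matching $P$ exactly.* By (8), $\lambda(P'_\lambda)\to\lambda$ uniformly on $\mathcal B$ as $\delta\to0$. For small $\delta$, the continuous map
$$\lambda\longmapsto\lambda^*+\lambda-\lambda(P'_\lambda)$$
therefore sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point, at which $\lambda(P'_\lambda)=\lambda^*$. Positive Markov laws are determined by these parameters, so $P'_\lambda=P$. ∎

We can now decide when the noise in Theorem 1 may be dropped. The obstructions in part (b) below are known for Markov laws [10, 11]. The new point is that the vanishing of cumulants of all orders does not remove the path obstruction, which Gaussian laws cannot exhibit.

**Theorem 4.** *Let $\mathcal H$ have bidirected subdivision $\Gamma$.*

*(a) Every vector that is cumulant-compatible with $\mathcal H$ is additive for $\mathcal H$ if and only if the maximal faces are pairwise disjoint.*

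*(b) Every such vector is functional for $\mathcal H$ if and only if every clique of $\Gamma$ is a face and $\Gamma$ has no induced path or cycle on four vertices.*

*Proof.* In the counterexamples, coordinates that are not mentioned are zero.

*Sufficiency in (b).* We show by induction on $p$ that every Markov vector is functional. The case $p=1$ is trivial. Distinct components of $\Gamma$ are independent, so we may assume that $\Gamma$ is connected.

We use the standard fact that a vertex $v$ of maximum degree is then adjacent to all others. Otherwise there is a path $v,w,u$ with $u$ not adjacent to $v$. By maximality, $v$ has a neighbor $x\neq w$ that is not adjacent to $w$. Then $x,v,w,u$ induce a path or a cycle.

So $v$ lies in every maximal face. Represent $\varepsilon_{V\setminus v}$ by induction. Then generate $\varepsilon_v$ from its conditional law, using a uniform variable appended to one of the hidden causes.

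*Necessity in (b).* There are three cases.

1. Suppose a clique $S$ of size $s$ is not a face. Let the coordinates in $S$ all equal one standard Gaussian variable. This vector is cumulant-compatible. If it were functional, every $\Sigma_h$ in Lemma 1 would have at most $s-1$ nonzero rows, so $\mathbf1^T\Sigma_h\mathbf1\le(s-1)\operatorname{tr}\Sigma_h$. Summing gives $s^2\le(s-1)s$, which is false.

2. Suppose $1,2,3,4$ induce a cycle. Take a Gaussian vector with unit variances and with covariances $0.6,\,0.6,\,0.6,\,-0.6$ along the cycle and $0$ across it. The eigenvalues $1\pm0.6\sqrt2$ are positive. Each $h$ meets the cycle in at most two vertices. Lemma 1 would give $2\sum_{i<j}|\operatorname{Cov}(\varepsilon_i,\varepsilon_j)|\le\sum_i\operatorname{Var}\varepsilon_i$, that is, $4.8\le4$.

3. Suppose $1,2,3,4$ induce a path. Let $Y_1,Y_2,Y_4$ be independent fair bits. Let $Y_3$ be $Y_2+Y_1Y_4$ modulo $2$, flipped independently with probability $0.1$. This law is positive and Markov for the path. Theorem 3 gives a cumulant-compatible $\varepsilon$ with $Y_i=f_i(\varepsilon_i)$.

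   We apply the argument of [7], as in [11]. If $\varepsilon$ were functional, group the hidden causes into those at vertex $1$, those at vertex $4$, and the rest. Call these independent groups $U,W,Z$. Then
   $$Y_1=Y_1(U),\quad Y_2=Y_2(U,Z),\quad Y_3=Y_3(Z,W),\quad Y_4=Y_4(W).$$
   For $x,y\in\{0,1\}$, draw $U_x$ from the law of $U$ given $Y_1=x$, and $W_y$ from the law of $W$ given $Y_4=y$, independently of each other and of $Z$. Each of the four equations
   $$Y_2(U_x,Z)+Y_3(Z,W_y)=xy\pmod2$$
   holds with probability $0.9$. So all four hold together with positive probability. Their sum reads $0=1$, a contradiction.

*Part (a).* If the maximal faces are disjoint, the corresponding blocks of a Markov vector are independent, so the vector is additive.

Suppose they are not disjoint. Then either some clique is not a face, and case 1 applies, or $\Gamma$ has an induced path $1,2,3$. In the latter case take the law in Table 1, which is cumulant-compatible by (1).

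If this law were additive, it would be the law of $(\xi_1,\xi_2,0)+(0,\zeta_2,\zeta_3)$ with independent summands. Let $A_i$ be the support of $\xi_2$ given $\xi_1=i$, and let $B_j$ be the support of $\zeta_2$ given $\zeta_3=j$. The sets $A_i+B_j$ are the entries of Table 1. From $A_0+B_0=\{0,1\}$ and $A_0+B_1=\{0,3\}$, the set $A_0$ is a single point. So $B_1$ contains two points at distance $3$. This contradicts $A_1+B_1=\{0,2,4\}$. ∎

## 4 Examples

### 4.1 A hidden cause of all variables that cumulants miss

Let $p\ge3$. Let $Y_1,\dots,Y_p$ be copies of one fair sign, each flipped independently with a positive probability so small that $\operatorname{Var}(\sum_iY_i)>p(p-1)$. This law is positive and is Markov for the complete graph. Take $\varepsilon$ from Theorem 3.

Every cumulant of $\varepsilon$ with three or more distinct indices is zero, so the population cumulant tests of [17] merge no bidirected edges. However, the inequality in case 1 above shows that $Y$ is functional for $\mathcal H$ only if $V\in\mathcal H$. The same then holds for $\varepsilon$.

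Thus every explanation by independent hidden causes, linear or not, needs a cause common to all $p$ variables. Since $\varepsilon$ is integer-valued, it has no Gaussian component.

### 4.2 The amount of noise

Let $\mathcal H$ consist of all pairs, so that $k=2$ and $\ell_i=\ell=p-1$. Let all coordinates of $\varepsilon$ equal one standard Gaussian variable.

Suppose that $N$ is a square integrable private noise and that $\varepsilon+N$ is functional for $\mathcal H$. With $v=\sum_i\operatorname{Var}N_i$, Lemma 1 gives $p^2+v\le2(p+v)$. The average noise variance is therefore at least $\ell-1$. So the factor $\sqrt{\ell_i}$ in Theorem 1 has the right order, even if nonlinear hidden causes are allowed.

## 5 Further Discussion

The hypergraph read from the cumulants has an exact meaning for every light-tailed law: it is the smallest system of additive hidden causes that explains the errors up to private noise. Theorems 3 and 4 show that the qualification about noise is almost always needed. They do not contradict the recovery theorem of [17], which assumes that the data come from the model with generic moments. They show that vanishing cumulants alone cannot verify membership in the model.

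Three questions remain open. The noise of Lemma 2 has all moments but no exponential moment, and we do not know whether lighter tails always suffice. We have not determined the optimal dependence of the noise on the edge size $k$. Finally, the vectors in Theorem 3 are unbounded, and we do not know whether they can be chosen with finite support.
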